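# H-Duality Holds for All Planar Convergence Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The H-duality theorem of Kim, Ozdaglar, Park, and Ryu turns a function-value guarantee for a first-order method into a gradient-norm guarantee for its time reversal, provided the proof has one prescribed form. Later work extended the algebra to arbitrary proofs, but the transformed multipliers can be negative, in which case they prove nothing. We show that they are nonnegative whenever the original multipliers are induced by a directed network drawn in a disk. The dual proof is then planar as well, and it is obtained by applying $\psi\mapsto-1/\psi$ to labels on the faces. This gives an exact duality, for smooth convex and smooth strongly convex functions, on a full-dimensional set of proofs. We also prove a converse in the convex case. A set of index pairs containing the consecutive ones transfers every function-value guarantee it proves if and only if it has no crossing. Without planarity, H-duality can fail at two steps, and it can fail by an unbounded factor at four.

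## 1 Introduction

OGM [1] reduces the function value of a smooth convex function, and OGM-G [2] reduces its gradient norm. Their stepsize matrices are reflections of each other and their rates agree. Kim, Ozdaglar, Park, and Ryu [3, Theorem 1] explained this coincidence by H-duality. Their theorem applies to proofs that compare each iterate only with its predecessor and with the minimizer. For an $N$-step method, such a proof is described by weights $u_0,\dots,u_N$, and its dual has weights $1/u_N,\dots,1/u_0$.

A general proof compares all pairs of points and has about $N^2$ multipliers. Shu and Wang [4] found the transformation of such proofs that corresponds to time reversal. They identified the remaining obstruction as the sign of the new multipliers, and showed that it disappears in the tridiagonal case. The subject of this paper is the structure that controls these signs.

**Contribution.** We prove H-duality for every *planar* proof (Theorem 1). The class contains the proofs in [3], all tridiagonal proofs, all proofs with noncrossing support, and many dense proofs. It is closed under duality and has the full dimension $N^2+N+1$, whereas the tridiagonal class has dimension $O(N)$. As an application, we obtain a family of gradient reduction methods with $\Theta(N^2)$ parameters. We then determine exactly which sets of index pairs always transfer a function-value rate to the dual method (Theorem 2).

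### 1.1 Preliminaries and notation

Let $f\colon\mathbb R^d\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex, with $f_\star=\inf f>-\infty$. We rescale so that $L=1$, allow any $0\le\mu<1$, and put $\kappa=\mu/(1-\mu)$ and $x^+=x-\nabla f(x)$. The interpolation inequality [5] is

$$
[\![x,y]\!]:=f(y)-f(x)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2+\tfrac\kappa2\|x^+-y^+\|^2\le0 .
$$

A minimizer is denoted by $x_\star$ or $y_\star$. When $\mu=0$, the quantity $[\![x,x_\star]\!]=f_\star-f(x)+\frac12\|\nabla f(x)\|^2$ is defined and nonpositive even without a minimizer.

A fixed-step first-order method with stepsizes $H=(h_{k,j})_{0\le j<k\le N}$ is

$$
x_k=x_{k-1}-\sum_{j<k}h_{k,j}\nabla f(x_j),\qquad k=1,\dots,N. \tag{1}
$$

Its *H-dual* $H^A$ has stepsizes $h^A_{k,j}=h_{N-j,N-k}$. We use $x_k$ for the iterates in the first of the following problems and $y_k$ for those in the second.

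- **(P1)** Guarantee $f(x_N)-f_\star\le\frac\tau2\|x_0-x_\star\|^2$ whenever $x_\star$ exists.
- **(P2)** Guarantee $\frac12\|\nabla f(y_N)\|^2\le\tau\,(f(y_0)-f_\star)$.

The smallest constants valid for a method $H$, over all dimensions, functions, and initial points, are $\tau_1(H)$ and $\tau_2(H)$.

Matrices are indexed by $0,\dots,N$, with unit vectors $e_j$. We use the reversal $(Rz)_j=z_{N-j}$ and the difference operator $(Dz)_j=z_j-z_{j-1}$, where $(Dz)_0=z_0$.

### 1.2 Prior works

Viewing proofs as arrays of multipliers comes from performance estimation [5, 6]. After [3], H-duality was extended to mirror methods [7]. J. Kim [8] treated strongly convex functions and gradient-norm proofs that are tridiagonal apart from one row. Grimmer, Shu, and Wang [9] proved a reversal symmetry for their recursively composed stepsize schedules.

The closest works are [4] and [10]. The inversion formula (3) below, and the fact that inversion preserves the semidefinite part of a proof, are due to Shu and Wang [4], up to conventions. We rederive this algebra in the form we need. Yoon and Grimmer [10] studied the extremal optimal methods for nonexpansive fixed-point problems, whose proofs are undirected trees. They showed that the dual method is optimal exactly when the tree is noncrossing. The relevance of crossings is therefore their observation, and both papers note that H-duality can fail. Our results concern arbitrary methods and directed proofs, which may have cycles and dense support.

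For undirected resistor networks, planar duality with reciprocal conductances is classical; see [11, 12]. The inequality $[\![x,y]\!]\le0$ is not symmetric, so we need a directed version. Our construction uses two kinds of trivalent nodes, as in Postnikov's networks [13], and face potentials, as in the work of Kenyon and Sheffield [14].

## 2 Planar H-duality

### 2.1 Energy functions as flows

Place the *terminals* $I=\{\star,0,\dots,N\}$ clockwise on the boundary of a disk. A pair of cyclically consecutive terminals is a *side*, and any other pair is a *chord*. When a linear order is needed, $\star$ comes first.

An *array* is a family $\lambda_{ij}\ge0$ for distinct $i,j\in I$, read as weights on edges $i\to j$. It is a *circulation* if inflow equals outflow at every terminal. It is a *flow of value* $c>0$ if outflow minus inflow is $c$ at a source, $-c$ at a sink, and zero elsewhere. We require the support of a flow to connect $I$. A flow is *reduced* if no edge leaves its sink.

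A *(P1)-flow* goes from $\star$ to $N$, and a *(P2)-flow* goes from $0$ to $\star$. For such flows $\lambda$ and $\nu$, of values $u$ and $v$, consider the conditions

$$
u\,(f(x_N)-f_\star)\le\tfrac12\|x_0-x_\star\|^2+\sum_{i,j}\lambda_{ij}[\![x_i,x_j]\!], \tag{C1}
$$

$$
\tfrac12\|\nabla f(y_N)\|^2\le v\,(f(y_0)-f_\star)+\sum_{i,j}\nu_{ij}[\![y_i,y_j]\!]. \tag{C2}
$$

These are required to hold for all *formal data*: the initial point, minimizer, function values, and gradients are free variables, subject only to (1) and a zero gradient at the minimizer. Flow conservation says precisely that the function values cancel. Condition (C1) proves the rate $1/u$ for (P1), and (C2) proves the rate $v$ for (P2).

The energy functions of [3], for $0=u_{-1}<u_0\le\dots\le u_N$ and $v_i=1/u_{N-i}$, are the flows

$$
\begin{aligned}
&\lambda_{i,i+1}=u_i,&&\lambda_{\star i}=u_i-u_{i-1},\\
&\nu_{i,i+1}=v_{i+1},&&\nu_{Ni}=v_{i+1}-v_i,\qquad \nu_{N\star}=v_0 .
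\end{aligned}\tag{2}
$$

Both are fans in the disk. The number $u_i$ can be placed on the triangle $(\star,i,i+1)$, so that edge weights become differences across edges. This suggests that the rule $v=1/u$ acts on faces, and that it should apply to other drawings.

### 2.2 Planar H-duality theorem

A *network* is a finite directed multigraph with positive edge weights. Its vertices are the terminals and some *hidden* vertices, from each of which a terminal can be reached. Every terminal sends $w_e$ units along each outgoing edge $e$ of weight $w_e$. Every hidden vertex forwards what it receives in proportion to its outgoing weights, and terminals absorb what reaches them. The network *induces* the array in which $\lambda_{ij}$ is the amount sent by $i$ and absorbed by $j$.

**Definition.** An array is *planar* if it is induced by a network drawn in the disk without crossings, meeting the boundary only at the terminals.

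Hidden vertices do not correspond to gradient evaluations. They only describe the multipliers.

The *closure* $\bar\lambda$ of a flow is the circulation obtained by adding an edge from the sink to the source, with weight equal to the value. For a circulation $\bar\lambda$, put

$$
(\Delta z)_j=\sum_i\bar\lambda_{ij}(z_j-z_i),\qquad j\in I .
$$

Its *matrix* $\Lambda$ is $\Delta$ with row and column $\star$ deleted. All row and column sums of $\Delta$ vanish, so $\Lambda$ determines $\bar\lambda$. A connected circulation is strongly connected, so its matrix is invertible by the maximum principle. Define

$$
\Lambda^\sharp=RD\Lambda^{-1}D^\top R. \tag{3}
$$

**Theorem 1.** *Let $0\le\mu<1$ and $u>0$.*

*(a) Formula (3), applied to closures, defines a bijection $\lambda\mapsto\lambda^\sharp$ from reduced planar (P1)-flows of value $u$ to reduced planar (P2)-flows of value $1/u$. For every $H$,*

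$$
\big[\text{(C1) holds for }\lambda\text{ and }H\big]\iff\big[\text{(C2) holds for }\lambda^\sharp\text{ and }H^A\big].
$$

*(b) If a planar flow satisfies (C1) or (C2) for a method, then so does a reduced planar flow of the same value.*

*In particular, for every $H$ and $\tau>0$, the method $H$ has a planar proof of the rate $\tau$ for (P1) if and only if $H^A$ has a planar proof of the rate $\tau$ for (P2).*

For the flows (2), we have $\Lambda=D\operatorname{diag}(u_0,\dots,u_N)$, and (3) gives $\lambda^\sharp=\nu$. This recovers the correspondence of convergence proofs in [3].

### 2.3 Proof outline of Theorem 1

The main step does not involve $H$.

**Proposition 1.** *If $\Lambda$ is the matrix of a connected planar circulation, then so is $\Lambda^\sharp$.*

To prove it, we write the edge weights as differences of face labels $\psi$, and enlarge every vertex into a face labelled $\infty$. We then replace each label by $-1/\psi$ and shrink the new $\infty$-faces to vertices. The result is another planar network, and harmonic functions on the two networks correspond in a way that yields (3).

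A summation by parts then shows that the trajectories of $H$ and $H^A$ form orthogonal complements, which transfers the quadratic inequality. Part (b) follows by turning the old sink into a hidden vertex. Appendix A contains the full proof.

### 2.4 Verifying planarity

Planarity is preserved by adding weight to either direction of a side, since the new edge can follow the boundary. It is also preserved by scaling all edges that leave one terminal by a nonnegative factor.

**Example 1.** If no two chords in the support cross, the array is planar, with no hidden vertices. This includes tridiagonal multipliers together with arbitrary multipliers involving $\star$. It also includes a fan at any other terminal, and every triangulation of the polygon.

**Example 2.** Let $c_j>0$ and $d_i\ge0$. The dense array $\lambda_{ij}=d_ic_j$ for $i<j$ is planar. To see this, put $C_j=c_j+\dots+c_N$, identify $-1$ with $\star$, and draw hidden vertices $m_0,\dots,m_N$ parallel to the boundary. Give the edges

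$$
j-1\to m_j,\qquad m_j\to j,\qquad m_j\to m_{j+1}\ \ (j<N)
$$

the weights $d_{j-1}C_j$, $c_j$, and $C_{j+1}$.

The certificates proposed in [15] for gradient descent with constant stepsize $\alpha>1$ have this form on chords, with side weights $\lambda_{i,i+1}=a_i$ and $\lambda_{i+1,i}=b_i$. The coefficient equations in the proof of [15, Theorem 1] give $(\alpha-1)(a_i-d_ic_{i+1})=b_i\ge0$ for $i\le N-2$. Taking $d_\star=1$ and $d_{N-1}=0$, we see that these certificates are planar, although their supports have many crossings.

In fact, planarity imposes no equations on the multipliers. Call an array *forward* if $\lambda_{ij}=0$ for $i>j$. Reduced (P1)-flows form a cone of dimension $N^2+N+1$, and forward ones form a cone of dimension $N(N+1)/2+1$.

**Proposition 2.** *In either cone, every neighborhood of a planar flow contains a nonempty relatively open set of planar flows.*

The proof is in Appendix B.

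### 2.5 Application: a family of gradient reduction methods

Let $\mu=0$, and let $\lambda$ be a forward (P1)-flow. Put $t_j=\lambda_{\star j}$ and $T_j=\sum_{i\in I}\lambda_{ij}$, so that the value is $T_N$. Assume

$$
t_j^2\le2T_j\quad(j<N),\qquad t_N^2\le T_N, \tag{4}
$$

and let $H$ be the method

$$
x_j=\frac1{T_j}\Big[\sum_{0\le i<j}\lambda_{ij}x_i^++t_j\Big(x_0-\sum_{0\le i<j}t_i\nabla f(x_i)\Big)\Big]. \tag{5}
$$

Building a method from multipliers in this way follows [16, 17]. The fan (2) gives the family dualized in [3, Corollary 1]. In general, each iterate may average all earlier gradient steps.

**Corollary 1.** *If $\lambda$ is planar, the H-dual of (5) satisfies*

$$
\tfrac12\|\nabla f(y_N)\|^2\le\frac{f(y_0)-f_\star}{T_N}.
$$

*If also equality holds throughout (4), then $\tau_1(H)=\tau_2(H^A)=1/T_N$.*

The proof is in Appendix B. Scaling the flow of OGM by $1-\varepsilon$ makes (4) strict. By Proposition 2, the corollary therefore covers open sets of forward flows whose rates are arbitrarily close to that of OGM-G.

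## 3 Failure of H-duality at a crossing

In this section $\mu=0$. A *pattern* $E$ is a set of unordered pairs of terminals that contains every side. Let $\tau_1^E(H)$ be the best (P1) rate implied by the inequalities on these pairs. That is, $\tau_1^E(H)$ is the supremum of $2(f(x_N)-f_\star)$ over formal data, in any dimension, with

$$
\|x_0-x_\star\|\le1,\qquad[\![x_i,x_j]\!]\le0\ \text{ and }\ [\![x_j,x_i]\!]\le0\quad\text{for }\{i,j\}\in E .
$$

Clearly $\tau_1(H)\le\tau_1^E(H)$.

**Theorem 2.** *Let $E$ be a pattern.*

*(a) If no two chords of $E$ cross, then $\tau_2(H^A)\le\tau_1^E(H)$ for every $H$.*

*(b) If two chords of $E$ cross, then there are $H$ and $\tau>0$ with $\tau_1^E(H)\le\tau$ and $\tau_2(H^A)\ge\frac98\tau$.*

*(c) If two crossing chords of $E$ have at least three endpoints in $\{1,\dots,N-1\}$, then for every $M>0$ there is $H$ with $\tau_1^E(H)\le1$ and $\tau_2(H^A)\ge M^2/4$.*

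The lower bounds come from explicit functions, so no other transformation of the multipliers can avoid them. Taking $E$ to consist of all pairs shows that $\tau_2(H^A)\le\tau_1(H)$ fails for some $H$ when $N\ge2$, and that $\tau_2(H^A)/\tau_1(H)$ is unbounded for each $N\ge4$. The two-step example belongs to the family (5), so planarity cannot be dropped from Corollary 1. The proof is in Appendix C.

## 4 Conclusion

The reciprocal weights of H-duality are a special case of an inversion of face labels, which dualizes every planar proof. Among patterns, the noncrossing ones are exactly those that always transfer rates from (P1) to (P2). An individual nonplanar proof may still have a valid dual, and we do not characterize the methods with $\tau_1(H)=\tau_2(H^A)$. Proposition 1 is independent of the performance criteria, so it may also be useful for the other pairs of criteria in [4].

## A Proof of Theorem 1

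### A.1 Proof of Proposition 1

**Balanced networks.** Let $\Gamma$ be a planar network inducing the given circulation. Replace each weight by the total amount that passes through its edge, and delete unused edges and hidden vertices. The forwarding proportions do not change, so neither does the induced array. Now $\Gamma$ is connected and *balanced*: inflow equals outflow at every vertex.

For a function $p$ on the vertices of a balanced network, the *flux* of an edge $e$ is $w_e\,p(\operatorname{tail}e)$. The net flux out of a vertex $j$ is

$$
\sum_{e\text{ into }j}w_e\big(p(j)-p(\operatorname{tail}e)\big).
$$

Call $p$ *harmonic* if this vanishes at every hidden vertex. We use the following fact.

> **(F)** A connected balanced network induces a connected circulation. Every $p\in\mathbb R^I$ has a unique harmonic extension, and its net flux out of terminal $j$ is $(\Delta p)_j$.

To verify (F), delete loops and remove one hidden vertex $m$, of total inflow $c>0$. For each pair of edges $i\to m\to j$, with weights $w$ and $w'$, add an edge $i\to j$ of weight $ww'/c$. This preserves balance, connectedness, and the induced array. In the net fluxes, it amounts to substituting the value of $p(m)$ forced by harmonicity. Repeat until no hidden vertex remains.

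**Labelled maps.** A *labelled map* is a connected graph drawn in the disk, with $2(N+2)$ vertices of degree one on the boundary. All other vertices, called *nodes*, are interior and have degree three. Each face has a label $\psi\in\mathbb R\cup\{\infty\}$, and the two labels beside any edge differ. The faces along the boundary are, clockwise,

$$
Q_\star,P_\star,Q_0,P_0,\dots,Q_N,P_N,
$$

where each $Q_j$ has label $0$ and each $P_j$ has label $\infty$.

These boundary faces are distinct because the graph is connected. The three labels at a node are distinct. Hence each face is bounded by a simple closed curve, and distinct $\infty$-faces have disjoint closures.

A labelled map determines a connected planar network. Shrink every $\infty$-face to a vertex, with $P_j$ becoming terminal $j$. Orient each remaining edge so that the larger label is on its left, and give it the difference of the labels as its weight.

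Going counterclockwise around a vertex, the label rises by $w_e$ across an outgoing edge and falls by $w_e$ across an incoming edge. Around a hidden vertex we return to the starting face. Around terminal $j$ we go from $Q_j$ to $Q_{j+1}$, with indices read cyclically in $I$. In both cases the total change is zero, so the network is balanced.

Our network $\Gamma$ arises in this way. A circulation on a plane graph is the left-minus-right difference of a potential on its faces. Use this potential, normalized to zero on the outer face, as the labels. Then enlarge each hidden vertex to a small disk, and each terminal to a half-disk, labelled $\infty$. Call the resulting map $\mathcal M$.

Call a node a *split* if its three labels, read counterclockwise, are in the increasing cyclic order of $\mathbb R\cup\{\infty\}$. The orientation rule gives the following descriptions.

- A split with three finite labels has one incoming and two outgoing edges. Any other node with finite labels has two incoming edges and one outgoing edge.
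- A node on an $\infty$-face is a split exactly when its network edge is directed away from that face.

**States.** A *state* of a labelled map assigns a pair $(p_e,q_e)\in\mathbb R^2$ to every edge of the map, subject to two conditions.

- **(S1)** At each split, the three pairs coincide.
- **(S2)** On a face with finite label $\psi$, the number $\psi p_e+q_e$ is the same for all its edges. On an $\infty$-face, $p_e$ is the same for all its edges.

The number in (S2) is the *value* of the face. Write $p_j$ and $q_j$ for the values of $P_j$ and $Q_j$.

**Lemma 1.** *Every state of a labelled map satisfies*

$$
(\Delta p)_j=q_{j+1}-q_j,\qquad j\in I, \tag{6}
$$

*where $\Delta$ belongs to the circulation induced by its network. Conversely, every solution of (6) for $\mathcal M$ comes from a state of $\mathcal M$.*

*Proof.* Given a state, define $p$ on the vertices of the network. At a shrunken $\infty$-face, use the value of the face. At any other vertex, use $p_e$ for an outgoing edge $e$. By (S1) and the descriptions above, this is well defined and $p_e=p(\operatorname{tail}e)$ for every network edge.

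By (S2), the value on the left of $e$ minus the value on its right is $w_ep_e$, the flux of $e$. Summing around a vertex gives net flux zero at a hidden vertex and $q_{j+1}-q_j$ at terminal $j$. Now (F) gives (6).

Conversely, take a solution of (6) and extend $p$ harmonically to $\Gamma$. Join the terminals to one extra vertex outside the disk, with fluxes that cancel their imbalances. The flux is then conserved everywhere, so it is the left-minus-right difference of a potential $r$ on the finite faces of $\mathcal M$. By (F) and (6), we can add a constant so that $r(Q_j)=q_j$ for all $j$.

Set $p_e=p(\operatorname{tail}e)$ on network edges. On the edges of an $\infty$-face, let $p_e$ be the value of $p$ at the corresponding vertex. Put

$$
q_e=r(F)-\psi(F)p_e,
$$

where $F$ is a finite face beside $e$. If there are two such faces, they give the same result. Condition (S2) holds by construction. At a split, the three numbers $p_e$ agree. At least two faces there are finite, and they force the three numbers $q_e$ to agree. Thus (S1) holds. ∎

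**Inverting the labels.** Obtain $\widehat{\mathcal M}$ from $\mathcal M$ by replacing every label $\psi$ by $-1/\psi$, exchanging $0$ and $\infty$. This is a labelled map whose terminals come from the faces $Q_j$. The map $\psi\mapsto-1/\psi$ preserves cyclic order, so the splits are unchanged.

If $(p_e,q_e)$ is a state of $\mathcal M$, then $(q_e,-p_e)$ is a state of $\widehat{\mathcal M}$. Indeed, (S1) is unchanged, and for $\psi\ne0,\infty$,

$$
(-1/\psi)\,q_e-p_e=-(\psi p_e+q_e)/\psi .
$$

A former $0$-face keeps its value, and the value of a former $\infty$-face changes sign. Since $Q_j$ lies between $P_{j-1}$ and $P_j$, Lemma 1 for $\widehat{\mathcal M}$ gives

$$
(\widehat\Delta q)_j=p_{j-1}-p_j. \tag{7}
$$

Take any $q\in\mathbb R^{N+1}$, and set $p=-\Lambda^{-1}D^\top q$ and $p_\star=q_\star=0$. Then (6) holds for $j\ne\star$. It also holds at $\star$, because both sides sum to zero. Lemma 1 supplies a state, and (7) gives $\widehat\Lambda q=-Dp$. Hence

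$$
\widehat\Lambda=D\Lambda^{-1}D^\top .
$$

Rename terminal $j$ as $N-j$ for $j\neq\star$, and reflect the drawing to restore the clockwise order. The resulting connected planar circulation has matrix $\Lambda^\sharp$. ∎

### A.2 Reformulating (C1) and (C2)

Translate the minimizer to zero. For a trajectory, write

$$
g_i=\nabla f(x_i),\qquad z_i=x_i-g_i,\qquad s_i=g_i-\kappa z_i,
$$

and use the same letters for the trajectory $y_i$. With $\phi_i=f(x_i)-\frac12\|g_i\|^2-\frac\kappa2\|z_i\|^2$, expansion gives

$$
[\![x_i,x_j]\!]=\phi_j-\phi_i+\langle s_j,z_i-z_j\rangle .
$$

A linear combination of inner products of free vectors is nonnegative exactly when it is nonnegative for scalars. We therefore take $d=1$. For a circulation,

$$
\sum_{i,j}\bar\lambda_{ij}[\![x_i,x_j]\!]=-s^\top\Lambda z .
$$

The closing edges are accounted for by the identities

$$
f(x_N)-f_\star=-[\![x_N,x_\star]\!]+\tfrac12(g_N^2+\kappa z_N^2),
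$$

$$
f(y_0)-f_\star=[\![y_\star,y_0]\!]+\tfrac12\big(y_0^2-(1+\kappa)z_0^2\big).
$$

Let $\Lambda$ and $\Phi$ be the matrices of the closures of the (P1)-flow and the (P2)-flow. Conditions (C1) and (C2) then state, respectively, the nonnegativity of

$$
\mathbf U=x_0^2-ug_N^2-u\kappa z_N^2-2s^\top\Lambda z,\qquad
\mathbf V=vy_0^2-v(1+\kappa)z_0^2-g_N^2-2s^\top\Phi z. \tag{8}
$$

**Lemma 2.** *Let $v=1/u$, $\Phi=\Lambda^\sharp$, and $\ell=\mathbf 1^\top\Phi z$. Then $\mathbf U\ge0$ on all formal trajectories of $H$ if and only if*

$$
\mathbf W:=vy_0^2-g_N^2-2s^\top\Phi z-\frac\kappa v\,\ell^2\ge0
$$

*on all formal trajectories of $H^A$.*

*Proof.* We use a standard fact. If a symmetric matrix $B$ of order $2m$ has signature $(m,m)$ and $\dim X=m$, then $B\ge0$ on $X$ if and only if $B^{-1}\le0$ on $X^\perp$.

For the forward implication, suppose that $\eta\in X^\perp$ and $\eta^\top B^{-1}\eta>0$. Then $B^{-1}\eta$ is $B$-orthogonal to $X$ and lies outside $X$. So $B\ge0$ on a subspace of dimension $m+1$, which is impossible. For the converse, apply this to $-B^{-1}$ and $X^\perp$.

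Take a trajectory of $H$ and one of $H^A$. Reverse the indices of the latter and mark it with tildes, so that $\tilde y_j=y_{N-j}$ and

$$
\tilde y_j=\tilde y_{j+1}-\sum_{k>j}h_{k,j}\tilde g_k. \tag{9}
$$

With $\Sigma=\sum_{j<k}h_{k,j}\tilde g_kg_j$, equations (1) and (9) give $\tilde g^\top Dx=\tilde g_0x_0-\Sigma$ and $\tilde y^\top Dg=\tilde y_Ng_N-\Sigma$. Therefore

$$
\tilde s^\top Dz-\tilde z^\top Ds=\tilde g^\top Dx-\tilde y^\top Dg=\tilde g_0x_0-\tilde y_Ng_N. \tag{10}
$$

Thus the vectors

$$
(x_0,\ g_N,\ z,\ s)\qquad\text{and}\qquad(-\tilde g_0,\ \tilde y_N,\ D^\top\tilde s,\ -D^\top\tilde z)
$$

are orthogonal. Each determines its trajectory, so each ranges over a subspace of $\mathbb R^{2N+4}$ of dimension $N+2$. The two subspaces are orthogonal complements.

Put $A=u\kappa e_Ne_N^\top$ and $G=\Lambda^{-1}$. The matrix of $\mathbf U$ and its inverse are

$$
B=\operatorname{diag}\left(1,\,-u,\,-\begin{bmatrix}A&\Lambda^\top\\ \Lambda&0\end{bmatrix}\right),\qquad
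B^{-1}=\operatorname{diag}\left(1,\,-v,\,-\begin{bmatrix}0&G\\ G^\top&-G^\top AG\end{bmatrix}\right).
$$

The last block of $B$ is nonsingular, and its form vanishes on the half-dimensional subspace $z=0$. Hence $B$ has signature $(N+2,N+2)$. On the second vector, $-B^{-1}$ takes the value

$$
v\tilde y_N^2-\tilde g_0^2-2\tilde s^\top DGD^\top\tilde z-u\kappa\,(e_N^\top GD^\top\tilde z)^2 .
$$

Since $e_N^\top=\mathbf 1^\top D$, this equals $\mathbf W$. ∎

### A.3 Completing the proof

**Part (a).** A connected circulation is the closure of a reduced (P1)-flow of value $u$ exactly when $\Lambda e_N=ue_N$. It is the closure of a reduced (P2)-flow of value $v$ exactly when $\Phi\mathbf 1=ve_0$. A reduced flow is planar if and only if its closure is: in one direction add a side, and in the other delete the edges leaving the sink.

We have $\Lambda^\sharp\mathbf 1=RD\Lambda^{-1}e_N$ and $RDe_N=e_0$, so (3) exchanges these two conditions when $v=1/u$. It is an involution because $RDR=D^\top$. Proposition 1 now gives the bijection.

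It remains to compare $\mathbf V$ and $\mathbf W$. For any $\Phi$ with $\Phi\mathbf 1=ve_0$, and $\ell=\mathbf 1^\top\Phi z$, define

$$
\mathbf V_0=\mathbf V-\frac\kappa v\,\ell^2=\mathbf W-v(1+\kappa)z_0^2. \tag{11}
$$

Shift all iterates by $t$, keeping the gradients fixed. Then $z$, $s$, and $\ell$ change by $t\mathbf 1$, $-\kappa t\mathbf 1$, and $vt$. The change in $\mathbf V_0$ is

$$
2vt\big(y_0-(1+\kappa)z_0-s_0\big)+vt^2\big(1-(1+\kappa)+2\kappa-\kappa\big)=0 .
$$

A shift can make either $\ell$ or $z_0$ vanish. By (11), the nonnegativity of any one of $\mathbf V$, $\mathbf V_0$, and $\mathbf W$ on all trajectories is therefore equivalent to that of the others. Lemma 2 proves (a).

**Part (b).** Let the planar flow $\lambda$ have sink $o$ and value $c$, and put $T=\sum_i\lambda_{io}$. Move $o$ into the disk as a hidden vertex, and join it by an edge of weight $c$ to a new terminal in its place. This induces a reduced planar flow of value $c$, namely

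$$
\lambda'_{ij}=\lambda_{ij}+\frac{\lambda_{io}\lambda_{oj}}T\quad(i,j\ne o),\qquad\lambda'_{io}=\frac{c\lambda_{io}}T .
$$

Put $\bar z=\sum_i\lambda_{io}z_i/T$. Then $(\Delta'z)_o=c(z_o-\bar z)$, and $\Delta'z=\Delta z$ whenever $z_o=\bar z$. So the new form in (8) agrees with the old one on this hyperplane, and is nonnegative there.

For (C1), we have $o=N$. Vary $g_N$ while holding the other free variables fixed. The terms of the new form that change are

$$
-u\big[g_N^2+\kappa z_N^2+2s_N(z_N-\bar z)\big]=u(1+\kappa)(z_N-\bar z)^2+\text{constant}.
$$

The minimum is attained on the hyperplane, so the new form is nonnegative everywhere.

For (C2), we have $o=\star$, and for the new flow $\ell=-(\Delta'z)_\star=v\bar z$. The hyperplane is $\ell=0$. Shift invariance gives $\mathbf V_0\ge0$ everywhere, and hence $\mathbf V\ge0$. ∎

## B Omitted proofs in Section 2

### B.1 Proof of Proposition 2

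We use Krener's theorem [18]. Suppose that a family of smooth vector fields and their iterated Lie brackets span every tangent space. Then every point lies in the closure of the interior of the set reachable from it by following the fields successively in forward time.

Represent an array by the matrix $X\in\mathbb R^{I\times I}$ with off-diagonal entries $\lambda_{ij}$ and zero row sums. The matrices $K_{ij}=e_i(e_j-e_i)^\top$ for $i\ne j$ form a basis of this space. Following the constant field $K_{i,i+1}$ adds weight to a side, which preserves planarity.

We can also make terminal $i$ hidden and join it to a new terminal by edges of weight $1/t$ in both directions. This planar operation is

$$
X\mapsto X+\frac{t\,Xe_ie_i^\top X}{1-tX_{ii}},
$$

which is the time-$t$ map of the field $Xe_ie_i^\top X$.

Up to sign, the double bracket of this field with constant fields $A$ and $B$ is $Ae_ie_i^\top B+Be_ie_i^\top A$. For $A=K_{ki}$ and $B=K_{i,i+1}$, with $k\notin\{i,i+1\}$, it equals $K_{k,i+1}-K_{ki}$. By induction around the circle, the brackets span all $K_{kj}$. Hence there are open sets of planar arrays arbitrarily near any planar array. Omitting the field $K_{N\star}$ gives the same conclusion within the space of forward arrays.

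Finally, let $\lambda$ be a reduced planar (P1)-flow of value $u$, and choose $\lambda'$ in such an open set $O$ near $\lambda$. Delete row $N$, and seek row factors $\rho_i$ with

$$
\rho_j\sum_k\lambda'_{jk}-\sum_{i\ne N}\rho_i\lambda'_{ij}=u\,\mathbf 1_{\{j=\star\}},\qquad j\ne N .
$$

At $\lambda'=\lambda$ this system has the solution $\rho=\mathbf 1$. It is nonsingular there, because every terminal can reach $N$. For $\lambda'$ near $\lambda$, the solution is therefore positive and near $\mathbf 1$.

Apply this deletion and these fixed factors to all of $O$. We obtain an open set of planar arrays with zero row $N$ that contains a flow near $\lambda$. Its intersection with the relevant cone is the required set. ∎

### B.2 Proof of Corollary 1

Equation (5) says that $(\Lambda z)_j=t_j\big(x_0-\sum_{i<j}t_ig_i\big)-T_jg_j$. Substituting in (8) gives

$$
\mathbf U=\Big(x_0-\sum_{j}t_jg_j\Big)^2+\sum_{j<N}(2T_j-t_j^2)g_j^2+(T_N-t_N^2)g_N^2\ge0. \tag{12}
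$$

Thus (C1) holds, whether or not $\lambda$ is planar. If it is planar, Theorem 1 gives the gradient bound.

Suppose equality holds in (4), and take $f(x)=x^2/2$ and $x_0=y_0=1$. Then $z=0$, and $(\Lambda z)_N=0$ makes the first square in (12) vanish. Hence $\mathbf U=0$, and (8) gives $x_N^2=1/T_N$. By (10), $y_N=x_N$. Both bounds are therefore attained. ∎

## C Proof of Theorem 2

Throughout, $x_\star=0$.

### C.1 Patterns without crossings

Identify $-1$ with $\star$. There are $\omega_0,\dots,\omega_N>0$ for which

$$
\mathbf P=\tfrac12\|x_0\|^2+\sum_{j=0}^N\omega_j\big([\![x_{j-1},x_j]\!]+[\![x_j,x_{j-1}]\!]\big)
$$

is positive definite in $(x_0,g_0,\dots,g_N)$. Indeed, the $j$th bracket involves only $x_0,g_0,\dots,g_j$, and its coefficient of $\|g_j\|^2$ is one. By Schur complements, it suffices to choose each $\omega_j$ small enough in turn.

The number $\tau_1^E(H)$ is the value of a semidefinite program in the Gram matrix and the function values. Its dual minimizes $\tau\ge0$ over arrays $\lambda$ supported on $E$ such that, for all formal data,

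$$
\tfrac\tau2\|x_0\|^2+\sum_{i,j}\lambda_{ij}[\![x_i,x_j]\!]-(f(x_N)-f_\star)\ge0 .
$$

Taking $\lambda_{\star N}=1$ and adding a large multiple of $\mathbf P$ makes the semidefinite constraint strict. By Slater's condition, the two values agree.

Given $\tau>\tau_1^E(H)$, take a feasible point with objective $\tau'<\tau$, and add $(\tau-\tau')\mathbf P$. The support of the resulting array $\lambda$ is connected. Since function values must cancel, $\lambda/\tau$ is a (P1)-flow of value $1/\tau$ satisfying (C1). It is planar by Example 1, so Theorem 1 gives $\tau_2(H^A)\le\tau$. This proves (a).

### C.2 An arbitrary crossing

**A two-step method.** Let $H_2$ be

$$
x_1=x_0-2g_0,\qquad x_2=x_0-\tfrac53g_0-g_1 .
$$

This is (5) for the flow with weight $2$ on each of $\star\to0$, $\star\to1$, $\star\to2$, $0\to2$, and $1\to2$. By (12), it has rate $1/6$. The only chords used are $\{\star,1\}$ and $\{0,2\}$.

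**A three-step method.** Let $H_3$ be

$$
x_1=x_0-3g_0,\qquad x_2=x_1-2g_1,\qquad x_3=x_1-\tfrac53g_1-g_2 .
$$

Put weight $1$ on $\star\to0$, and weight $1/2$ on each of $0\to1$, $0\to2$, $1\to3$, $2\to3$, and $\star\to3$. This flow has value $3/2$, and expanding (8) gives

$$
\mathbf U=\big(x_0-g_0-\tfrac12g_3\big)^2+(g_0+g_1+g_2+g_3)^2+\tfrac14g_3^2 .
$$

So $H_3$ has rate $2/3$. The only chords used are $\{0,2\}$ and $\{1,3\}$.

**Their duals.** The method $H_3^A$ is

$$
y_1=y_0-g_0,\qquad y_2=y_0-\tfrac23g_0-2g_1,\qquad y_3=y_2-3g_2,
$$

and $H_2^A$ consists of its first two steps. On $\mathbb R^2$, define

$$
\varphi(\xi,\eta)=\max\{\xi,\ \eta,\ -2\eta,\ \xi+\eta-\tfrac23\},\qquad f(y)=\min_z\big\{\varphi(z)+\tfrac12\|y-z\|^2\big\}.
$$

The Moreau envelope $f$ is convex and $1$-smooth, and $f_\star=0$. If $g\in\partial\varphi(z)$, then $\nabla f(z+g)=g$ and $f(z+g)=\varphi(z)+\frac12\|g\|^2$. This verifies the following trajectory.

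| $k$ | $y_k$ | $z_k$ | $g_k$ |
|---|---|---|---|
| 0 | $(8/3,\,5/3)$ | $(5/3,\,2/3)$ | $(1,1)$ |
| 1 | $(5/3,\,2/3)$ | $(2/3,\,2/3)$ | $(1,0)$ |
| 2 | $(0,1)$ | $(0,0)$ | $(0,1)$ |
| 3 | $(0,-2)$ | $(0,0)$ | $(0,-2)$ |

Since $f(y_0)=8/3$,

$$
\tau_2(H_2^A)\ge\tfrac3{16}=\tfrac98\cdot\tfrac16,\qquad\tau_2(H_3^A)\ge\tfrac34=\tfrac98\cdot\tfrac23 .
$$

**Embedding the examples.** A pair of crossing chords has one of two forms, with $0\le i_0<i_1<\cdots$:

- $\{\star,i_1\}$ and $\{i_0,i_2\}$, in which case we take $n=2$;
- $\{i_0,i_2\}$ and $\{i_1,i_3\}$, in which case we take $n=3$.

Define $H$ by $h_{i_k,i_l}=(H_n)_{k,l}$, with all other stepsizes zero. Its iterates fall into $n+1$ consecutive blocks of equal points, the $k$th containing $i_k$. Within a block, the side inequalities force equal gradients and equal function values. The inequalities in $E$ therefore imply all those used above for $H_n$. So $\tau_1^E(H)$ is at most $1/6$ or $2/3$, respectively. By (9), $H^A$ has the same output as $H_n^A$ on every function. This proves (b).

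### C.3 Unbounded loss

Under the hypothesis of (c), the crossing chords can be written as $\{a,c\}$ and $\{b,o\}$, where

$$
1\le a<b<c\le N-1,\qquad o\in\{\star,0,\dots,a-1\}\cup\{N\}.
$$

Let $H$ be the method

$$
x_k=\begin{cases}x_0,&k\in[0,a)\cup[b,c),\\ x_0-Mg_0,&k\in[a,b)\cup[c,N),\end{cases}
\qquad x_N=x_0-g_b-(g_c-g_a).
$$

Since $x_a=x_c$, the chord $\{a,c\}$ forces $g_a=g_c$, and so $x_N=x_0-g_b$. The side $\{\star,N\}$ gives

$$
f(x_N)-f_\star\le\langle g_N,x_N\rangle-\tfrac12\|g_N\|^2. \tag{13}
$$

If $o=\star$, the chord $\{b,\star\}$ gives $\langle g_b,x_0\rangle\ge\|g_b\|^2$. If $0\le o<a$, the inequalities between equal points force $g_b=g_o=g_0$, and the side $\{\star,0\}$ gives the same bound. In both cases $\|x_N\|\le\|x_0\|$.

If $o=N$, the chord $\{b,N\}$ gives $\langle g_b-g_N,g_N\rangle\ge0$, and hence $\langle g_N,x_N\rangle\le\langle g_N,x_0\rangle$.

In every case the right side of (13) is at most $\frac12\|x_0\|^2$. Thus $\tau_1^E(H)\le1$.

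The nonzero stepsizes of $H$ are

$$
h_{a,0}=h_{c,0}=M,\quad h_{b,0}=h_{N,0}=-M,\quad h_{N,b}=h_{N,c}=1,\quad h_{N,a}=-1 .
$$

Run $H^A$ from $y_0=1$ on the convex $1$-smooth function that equals $y^2/2$ for $y\ge0$ and $y^2/4$ for $y\le0$. Equation (9) gives $\tilde y_c=0$, $\tilde y_b=-1$, and $\tilde y_a=\dots=\tilde y_1=0$. Therefore

$$
y_N=\tilde y_0=-M(\tilde g_a-\tilde g_b+\tilde g_c-\tilde g_N)=-M\big(\tfrac12-1\big)=\tfrac M2 .
$$

Since $f(y_0)-f_\star=1/2$, we obtain $\tau_2(H^A)\ge M^2/4$. ∎
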